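# Resource transport tunes slowly driven excitable networks to their exact critical point in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can local rules bring a network of excitable units to its critical point? Virkar, Restrepo, Shew and Ott proposed that a resource which is consumed by activity and diffuses over a second network does so. They supported this with simulations and a mean-field map. Here we prove it for the full stochastic model, in limits that do not involve the system size or the location of the critical point. We treat concave transfer functions on bounded-degree, self-averaging networks whose transport layer is, up to a constant, as well connected as the excitable layer. The resource converges to the exact critical level as the consumption per spike, the external input, and the ratio of supply to consumption tend to zero in that order. On $\mathbb Z^d$ these limits can be taken together within an explicit region. The avalanche distribution converges to the critical one. For the original transfer function on $\mathbb Z^d$, its tail is of order $\ell^{-1/3}$ for $d=1$, $(\log\ell/\ell)^{1/2}$ for $d=2$, and $\ell^{-1/2}$ for $d\ge3$. For an exponential transfer function on $\mathbb Z^d$, $d\ge2$, with slow driving and slow synaptic refilling, self-organization persists even when each spike empties the synapses it uses. The limit is then critical bond percolation.

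## I. Introduction

Neural tissue, epidemics and forest fires can all be modeled by networks of excitable units. A critical point separates the regime where activity dies out from the regime where it persists. Near that point the network produces avalanches of all sizes, like those recorded in cortex [1], and may process information better [2]. How can units that see only their neighbors find it?

Virkar and coworkers [3, 4] suggested that each spike uses up a resource which sets the synaptic strengths, and that this resource is resupplied by diffusion through a glial network. In Ref. [4] they observed power-law avalanches on Erdős–Rényi networks and explained the approach to criticality with a three-dimensional map. The map assumes a homogeneous network, and it identifies criticality with the largest eigenvalue $\lambda$ of the weight matrix being one. A theory for heterogeneous and spatial networks was left open. On such networks the critical point is in general neither at $\lambda=1$ nor explicitly known, and diffusion is too slow to make a large system well mixed.

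The idea that slow driving, balanced against dissipation, holds a system at an absorbing-state transition was developed in Refs. [5, 6]. Its neural counterpart with weak input appears in Ref. [7]. For models that dissipate in the bulk, such as the forest fire [8], Bonachela and Muñoz [9] argued that without tuning the system only hovers around the critical point, with large excursions to both sides. Stabilizing effects of transport have been reported in Rydberg gases [10] and neural fields [11]. The closest rigorous results we know concern the mean-field forest fire [12], percolation with a global feedback [13], and one-dimensional activated random walk, which conserves particles in the bulk [14].

Here we prove that resource transport finds the exact critical point in suitable limits of slow driving. For weak consumption per spike, this holds for every concave transfer function on a class of bounded-degree networks that includes disordered lattices of any dimension and sparse random networks. For consumption of order one, we prove it on lattices with $d\ge2$, an exponential transfer function and slowly refilled synapses. No parameter is adjusted to the size of the network.

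The proofs do not close the equations for the mean activity. A dissipation estimate, similar in spirit to the entropy method for hydrodynamic limits [15], shows that the resource is nearly constant on large local regions. We then show that regions on either side of the critical level cannot balance supply against consumption. A theorem of Mossel and Roch on the spread of influence [16] rules out supercritical regions that remain silent.

## II. Model

We use the two-layer model of Ref. [4], with a general transfer function and unequal supply rates.

*Neural network dynamics*: There are $N$ neurons and $M=kN$ synapses. Synapse $\eta$ runs from neuron $m(\eta)$ to neuron $n(\eta)$, has a fixed weight $w_\eta>0$, and holds an amount $R^t_\eta\ge0$ of resource. Given independent uniform variables $U_n^t$ on $[0,1]$, the state $s_n^{t+1}\in\{0,1\}$ equals one (a spike) exactly when
$$U_n^{t+1}\le\sigma\Big(\mu+\sum_{\eta:\,n(\eta)=n}w_\eta R^t_\eta\,s^t_{m(\eta)}\Big).\tag{1}$$
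The function $\sigma$ is continuous, nondecreasing and concave on $[0,\infty)$, with $\sigma(0)=0$ and $\sigma(\infty)=1$. Ref. [4] takes $\sigma(x)=\min(x,1)$. The external input is $\mu>0$, and we assume $h=\sigma(\mu)<1$. We call $(n,t)$ a *seed* if $U_n^t\le h$. Seeds are spontaneous spikes, independent of the past.

*Resource-transport dynamics*: Glial cell $n$ serves the incoming synapses of neuron $n$. The glial cells form an undirected graph, and
$$R_n^{t+1}=R_n^t+C_1a_n+D_G\sum_{j\sim n}(R^t_j-R^t_n)+D_S\sum_{\eta:\,n(\eta)=n}(R^t_\eta-R^t_n),\tag{2}$$
$$R_\eta^{t+1}=\big[R^t_\eta+D_S(R^t_{n(\eta)}-R^t_\eta)-C_2s^t_{m(\eta)}\big]_+ .\tag{3}$$
The rates $C_1,C_2,D_G,D_S$ are positive, and $a_n\ge0$ is the relative supply to cell $n$. The ratio of supply to maximal consumption is
$$\rho=\frac{C_1}{kC_2}.$$
We refer to glial cells and synapses together as *compartments*. For a function $g$ on the glial cells, we write
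$$\langle g\rangle=\frac1N\sum_ng_n,\qquad \mathcal E(g)=\frac1N\sum_{i\sim j}(g_i-g_j)^2 .$$

*The static network*: The static network at level $r$ is Eq. (1) with every $R_\eta^t$ replaced by $r$. Let $q_n^T(r)$ be the probability that $n$ is active at time $T$ in this network when $\mu=0$ and all neurons start active. It is nondecreasing in $r$ and nonincreasing in $T$. The corresponding load on glial cell $n$ is
$$y_n^T(r)=\frac1k\sum_{\eta:\,n(\eta)=n}q^T_{m(\eta)}(r).$$

*Assumptions*: We consider a sequence of networks with $N\to\infty$, and constants $A,\Delta\ge1$, such that:

(i) All degrees are at most $\Delta$, with $k\ge1$ and $\Delta(D_G+D_S)\le\frac12$. Also $w_\eta,a_n,C_2\le A$, $C_1\le1$ and $\langle a\rangle\to1$. The initial state is arbitrary, except that its total resource is at most $AN$.

(ii) The glial layer is, up to a constant, as well connected as the neural layer: for all $g$,
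$$\frac1N\sum_\eta(g_{n(\eta)}-g_{m(\eta)})^2\le A\,\mathcal E(g).$$

(iii) The disorder is self-averaging. For $Y=a$ and for each $Y=y^T(r)$, the mean $\langle Y\rangle$ converges. Moreover, for every $\varepsilon>0$ there is a $K'$ such that, for all large $N$ and all $g$ with values in $[0,1]$,
$$|\langle Yg\rangle-\langle Y\rangle\langle g\rangle|\le\varepsilon+K'\mathcal E(g).$$

The self-sustained activity and the critical level of the static network are
$$\theta(r)=\lim_{T\to\infty}\lim_{N\to\infty}\langle y^T(r)\rangle,\qquad r_c=\inf\{r:\theta(r)>0\}.$$

*Examples*: Assumptions (ii) and (iii) hold almost surely in the following two cases.

First, let both layers be the nearest-neighbor $d$-dimensional torus, with synapses in both directions, i.i.d. bounded weights, and i.i.d. bounded supplies of mean one. Then (ii) is immediate. For (iii), divide the torus into large boxes of bounded size. By the Poincaré inequality in each box, replacing $g$ by its box averages changes $\langle Yg\rangle$ by $O(\mathcal E(g)^{1/2})$. The box averages of the finitely dependent field $Y$ are close to $\langle Y\rangle$ in mean, by the law of large numbers. By *the lattice* we mean this example with all $w_\eta=1$. Comparison with oriented site percolation shows that $r_c<\infty$ there.

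Second, let each neuron project to its images under $k_0$ independent uniform permutations. Give the synapses i.i.d. bounded weights $w\ge0$ with $k_0\Pr(w>0)>1$, and delete those of weight zero. Let the glial graphs be any bounded-degree expanders, and let the supply be arbitrary subject to (i). The spectral gap bounds $\langle(g-\langle g\rangle)^2\rangle$ by a constant times $\mathcal E(g)$, which gives both inequalities. The means converge because the neural graph converges locally to a tree. We call this *the random network*.

## III. Main results

Let $\mathsf R$ be the resource in a uniformly chosen compartment at a uniformly chosen time $0\le t<t_*$. Convergence of $\mathsf R$ is always in probability. When limits are taken in succession, we take the limit superior of the error probability at each stage. The limit $N,t_*\to\infty$ may be taken in any manner, so the waiting time need not grow with the network.

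Define
$$r_-(\rho)=\sup\{r:\theta(r)<\rho\},\qquad r_+(\rho)=\inf\{r:\theta(r)>\rho\}.$$

**Theorem 1 (general networks).** *Assume (i)–(iii), and fix $D_G$, $D_S$ and $\rho\in(0,1)$. Let $N,t_*\to\infty$, then $C_2\to0$, then $\mu\to0$. The distance from $\mathsf R$ to $[r_-(\rho),r_+(\rho)]$ tends to zero. If $r_c<\infty$ and we then let $\rho\to0$, we have $\mathsf R\to r_c$.*

The last limit is sometimes unnecessary. Suppose that $\sigma(x)=\min(x,1)$ and that the incoming weights of every neuron sum to the same constant $\bar w$. Then $q_n^T(r)=\min(r\bar w,1)^T$, so $r_\pm(\rho)=r_c=1/\bar w$ for every $\rho\in(0,1)$. This is the point $\lambda=1$, and $\rho<1$ is the constraint $C_1<kC_2$ found in Ref. [4].

On the lattice the limits can be taken together. Let $\chi=\rho/h$, the number of spikes per seed that the supply can pay for.

**Theorem 2 (simultaneous limits).** *On the lattice in any dimension $d\ge1$, with $D_G$ and $D_S$ fixed, $\mathsf R\to r_c$ along every sequence of parameters such that*
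$$\rho\to0,\qquad\chi\to\infty,\qquad C_2\chi^{d+2}\to0,\qquad N/\chi^d\to\infty,\qquad C_1t_*\to\infty .$$

Here $\rho$ may vanish arbitrarily fast, so the theorem covers the usual regime of rare, well-separated avalanches.

In both theorems a spike removes little resource. The next result allows it to empty its synapses. For $d\ge2$, let $\mathcal C(r)$ be the cluster of the origin for bond percolation on $\mathbb Z^d$ with parameter $1-e^{-r}$, and let $r_p$ be the critical value of $r$. Set
$$\Gamma(r)=2d\,r\,\mathbb E|\mathcal C(r)| .$$
The mean cluster size is finite and continuous below the percolation threshold and diverges there [17]. Hence $\Gamma$ is an increasing bijection from $[0,r_p)$ to $[0,\infty)$.

**Theorem 3 (strong dissipation).** *Consider the lattice with $d\ge2$ and $\sigma(x)=1-e^{-x}$. Fix $D_G$, a consumption $C_2>r_p$, and the ratio $J=C_1/h$. Let $N,t_*\to\infty$, then $C_1\to0$, then $D_S\to0$. Then $\mathsf R\to r_J=\Gamma^{-1}(J)$. If we then let $J\to\infty$, we have $\mathsf R\to r_p$.*

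We now turn to avalanches in the running system. Choose $(n,t)$ uniformly and condition on a seed at $(n,t+1)$. Its *avalanche* is the set of spikes that can be reached from it by a chain of spikes at successive times along synapses. Let $L$ be the number of these spikes, including the seed. Let $\Pr_c$ denote the law of the avalanche of one uniformly placed spike in the otherwise silent static network at level $r_c$, with $\mu=0$.

**Theorem 4 (avalanches).**

*(a) In the limit of Theorem 1, including $\rho\to0$, and in the limit of Theorem 2, $\Pr(L=\ell)-\Pr_c(L=\ell)\to0$ for every $\ell$.*

*(b) For $N=\infty$ the critical laws have the following tails. On the random network, $\Pr_c(L=\ell)\asymp\ell^{-3/2}$. On the lattice, $L$ has infinite mean and $\Pr_c(L>\ell)\ge(2\ell+1)^{-d}$. On the lattice with $\sigma(x)=\min(x,1)$,*
$$\Pr\nolimits_c(L\ge\ell)\asymp\begin{cases}\ell^{-1/3},&d=1,\\ (\log\ell/\ell)^{1/2},&d=2,\\ \ell^{-1/2},&d\ge3.\end{cases}\tag{4}$$

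*(c) In the limit of Theorem 3, including $J\to\infty$, the probability that the avalanche involves exactly $\ell$ distinct neurons tends to $\Pr(|\mathcal C(r_p)|=\ell)$ for every $\ell$.*

One mechanism therefore reaches three different critical points on the lattice. The exponents in Eq. (4) are those of the voter model and the directed sandpile [18]. For $\sigma(x)=1-e^{-x}$ and weak consumption, $\Pr_c$ is the cluster law of critical directed bond percolation. In that case $2d(1-e^{-r_c})\ge1$, so the system settles at $\lambda=2dr_c>1$. For strong consumption the limit is ordinary critical percolation. Its tail lies between two powers of $\ell$ for $d=2$ [17] and is of order $\ell^{-1/2}$ for $d\ge11$ [19].

## IV. Balance inequalities

In this section we replace the mean-field map by two inequalities for the full system, and deduce Theorems 1 and 2.

Equations (2) and (3) can be written as $R^{t+1}=PR^t+f^t$. The matrix $P$ is indexed by compartments. It is symmetric and stochastic, with $P_{xx}\ge\frac12$. The forcing is $f_n^t=C_1a_n$ at glial cells and $f_\eta^t=-c_\eta^t$ at synapses, where
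$$c_\eta^t=\min\{(PR^t)_\eta,C_2\}\,s^t_{m(\eta)}$$
is the resource actually consumed.

An overline denotes the expectation averaged over $0\le t<t_*$, and $\bar c=\overline{N^{-1}\sum_\eta c_\eta^t}$. We fix $B\ge1$ and put $u=\min(R,B)$. Constants $K$ may change from line to line and depend only on $A,\Delta,\sigma,B,D_G,D_S$.

**Lemma 1.** *Let $t_*\ge1/C_1$.*

*(a) Let $\varphi:[0,\infty)\to[-1,1]$ be nondecreasing with $\varphi(B)\ge0$. Let $\tau\ge0$ be an integer, and put $G^t=P^\tau\varphi(P^\tau R^t)$. Then*
$$\overline{\frac1N\sum_\eta c^t_\eta G_\eta^{t+1}}\le C_1\overline{\langle aG^{t+1}\rangle}+\frac K{t_*}.\tag{5}$$

*(b) We have $\bar c\le KC_1$ and $\overline{\langle s\rangle}\le K(\rho+h)$, with $K$ independent of $D_G$ and $D_S$.*

*(c) Call two compartments linked if they exchange resource, or if they are the glial cells of two neurons joined by a synapse. Then*
$$\overline{\frac1N\sum_{x,y\ \mathrm{linked}}(u^t_x-u^t_y)^2}+\overline{\frac1N\sum_x(u_x^{t+1}-u_x^t)^2}\le KC_1 .$$

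*Proof.* (a) The function $\Phi(v)=B+\int_0^v\varphi$ is convex, and $0\le\Phi(v)\le B+v$. The field $v^t=P^\tau R^t$ satisfies $v^{t+1}=Pv^t+P^\tau f^t$. Jensen's inequality gives $\sum_x\Phi((Pv^t)_x)\le\sum_x\Phi(v^t_x)$. By convexity and the symmetry of $P$,
$$\sum_x\Phi(v_x^{t+1})-\sum_x\Phi(v_x^t)\le\sum_x\varphi(v_x^{t+1})(P^\tau f^t)_x=\sum_xG_x^{t+1}f_x^t .$$
Now sum over $t$ and use $\sum_x\Phi(v_x^0)\le KN$.

(b) The first bound is (a) with $\varphi=1$. For the second, choose $r_0\in(0,2A]$ with $\sigma(Ar_0)\le1/(2\Delta)$. If $R_\eta>r_0$, then $c_\eta\ge r_0C_2s_{m(\eta)}/(2A)$. Since $\sigma$ is subadditive,
$$\mathbb E\langle s^{t+1}\rangle\le h+\tfrac12\mathbb E\langle s^t\rangle+\frac{K}{NC_2}\,\mathbb E\sum_\eta c_\eta^t .$$
Average over $t$, and note that $1/t_*\le C_1\le K\rho$.

(c) Put $g^t=B-u^t$, and set $c_x^t=0$ at glial cells. The function $(B-v)_+^2$ is decreasing and $2B$-Lipschitz on $[0,\infty)$, and $(B-PR^t)_+\le Pg^t$. Hence $(g_x^{t+1})^2\le(Pg^t)_x^2+2Bc_x^t$. Also,
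$$\sum_xg_x^2-\sum_x(Pg)_x^2=\frac12\sum_{x,y,z}P_{xy}P_{xz}(g_y-g_z)^2\ge\frac12\sum_{x,y}P_{xy}(g_x-g_y)^2,$$
where we kept only the terms with $y=x$ or $z=x$. Summing over $t$ and using (b) bounds the contribution of pairs that exchange resource. Assumption (ii) bounds the other linked pairs.

Finally, $\min\{(PR^t)_x,B\}$ lies between the smallest and largest $u_y^t$ with $P_{xy}>0$. Therefore
$$|u_x^{t+1}-u_x^t|\le\max_{y:\,P_{xy}>0}|u_y^t-u_x^t|+|f_x^t|.$$
Since $\sum_xf_x^2\le A^2C_1^2N+A\sum_\eta c_\eta$, the bound on time increments follows. ∎

Resource balance alone would allow a region to be supercritical and silent. The next lemma shows that the seeds activate it at a definite rate, on any network.

**Lemma 2.** *Start the static network at level $r$, with input $\mu$, from silence. Neuron $n$ is active at time $T\ge1$ with probability at least $\gamma\,q_n^T(r)$, where*
$$\gamma=\frac{hT}{1+hT}.$$

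*Proof.* We use Theorem 1 of Mossel and Roch [16]. Suppose that each node of a finite set has a monotone submodular activation function with values in $[0,1]$, vanishing on the empty set. A node becomes active once this function of the active set reaches an independent uniform threshold. The theorem implies that the probability that a given node is eventually active is a monotone submodular function of the initially active set.

Take as nodes the pairs $(m,j)$ with $1\le j\le T$. A node that is not a seed fires with probability $[\sigma(x+\mu)-h]/(1-h)$, where $x$ is its synaptic input from time $j-1$. This is a nondecreasing concave function of a nonnegative linear form, and it vanishes at $x=0$, so the theorem applies. Hence the probability $F(Z)$ that $(n,T)$ is active, given the set $Z$ of seeds, is monotone and submodular, with $F(\emptyset)=0$.

Let $p=\mathbb EF(Z)$, and let $V_j$ be the set of nodes at time $j$. By monotonicity, $\mathbb EF(Z\cup V_j)\ge q_n^{T-j}\ge q_n^T$. Submodularity bounds the effect of adding $V_j$ by the sum of the effects of adding its nodes separately. Summing over $j$ gives
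$$T(q_n^T-p)\le\sum_z\mathbb E\big[F(Z\cup\{z\})-F(Z)\big]=\frac{1-h}{h}\,\mathbb E\sum_{z\in Z}\big[F(Z)-F(Z\setminus\{z\})\big].$$
By submodularity again, the last sum is at most $F(Z)$. Thus $T(q_n^T-p)\le p/h$, which is the claim. ∎

Let $b(T)$ be the largest number of neurons within distance $T$ of a neuron, ignoring the directions of synapses. For $r>0$ and $0<\delta\le1$ with $r+\delta\le B$, define
$$\varphi_+(v)=\min\{1,(v-r)_+/\delta\},\qquad\varphi_-(v)=\min\{1,(r-v)_+/\delta\}.$$
Inside angle brackets, these functions are evaluated at $R_n^t$.

**Lemma 3.** *Suppose that $h\le\rho\le1$, $T\ge1$, and*
$$\kappa:=\frac1{C_1t_*}+\frac{T\sqrt{b(T)C_2}}{\delta}\le1 .$$
*Then, with $y^T=y^T(r)$,*
$$\gamma\,\overline{\langle y^T\varphi_+\rangle}\le\rho\,\overline{\langle a\varphi_+\rangle}+K(\gamma+\rho)\kappa,\tag{6}$$
$$\rho\,\overline{\langle a\varphi_-\rangle}\le\min\Big\{\overline{\langle y^T\varphi_-\rangle},\ K\rho\,b(T)\max_mq_m^T(r)\Big\}+hTb(T)+K\rho\kappa .\tag{7}$$

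*Proof.* Since $\kappa\le1$, we have $TC_2\le1$ and hence $T/t_*\le\Delta\rho\kappa$. Shifting a bounded quantity by up to $T+1$ time steps therefore changes its average by at most $K\rho\kappa$.

Apply Eq. (5) with $\tau=0$, first to $\varphi_+$ and then to $-\varphi_-$. We have $c_\eta^t\le C_2s^t_{m(\eta)}$, with equality when $R_\eta^{t+1}>0$. Dividing by $kC_2$ and shifting gives
$$S_+\le\rho\,\overline{\langle a\varphi_+\rangle}+K\rho\kappa,\qquad\rho\,\overline{\langle a\varphi_-\rangle}\le S_-+K\rho\kappa,\tag{8}$$
where
$$S_\pm=\overline{\frac1M\sum_\eta s_{m(\eta)}^{t+T}\,\varphi_\pm(R_\eta^{t+T+1})}.$$

Consider the region formed by the glial cells and incoming synapses of the neurons within distance $T$ of $n$, at times $t,\dots,t+T+1$. Let $\omega_n^t$ be the largest deviation of $u$ from $u_n^t$ in this region. Every point of the region is joined to $(n,t)$, within the region, by at most $2T+2$ links and time steps. Each link or time step belongs to at most $(T+2)b(T)$ such regions. The Cauchy–Schwarz inequality and Lemma 1(c), with horizon $t_*+T+2\le Kt_*$, give
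$$\overline{\langle\omega^2\rangle}\le KT^2b(T)C_1\le K\rho\,\delta^2\kappa^2.\tag{9}$$

Fix $t$ and a synapse $\eta$ from $m$ to $n$. Run the static network at level $r$, with input $\mu$ and the same variables $U$, from time $t$ to time $t+T$. Let $\xi_m$ be the final state of $m$ when this network starts from silence, and $\zeta_m$ its final state when it starts from $s^t$.

To prove Eq. (6), use Lemma 2 to choose a number $\alpha_m\in[0,1]$ with $\alpha_m\mathbb E\xi_m=\gamma q_m^T$. We claim that
$$s_m^{t+T}\varphi_+(R_\eta^{t+T+1})\ge\alpha_m\xi_m\big[\varphi_+(R_n^t)-\omega_n^t/\delta\big].$$
If the bracket is not positive, there is nothing to prove. Otherwise $u_n^t-\omega_n^t>r$, so all resources in the region exceed $r$, and $s_m^{t+T}\ge\xi_m$. The claim follows because $\varphi_+$ is a $1/\delta$-Lipschitz function of $u$.

The variable $\xi_m$ is independent of $R^t$, and $\mathbb E(\alpha_m\xi_m)^2\le\gamma$. Averaging the claim, and using Cauchy–Schwarz with Eq. (9), we get
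$$S_+\ge\gamma\,\overline{\langle y^T\varphi_+\rangle}-K\sqrt{\gamma\rho}\,\kappa .$$
Together with Eq. (8), this gives Eq. (6).

To prove Eq. (7), we use
$$s_m^{t+T}\varphi_-(R_\eta^{t+T+1})\le\zeta_m\varphi_-(R_n^t)+2s_m^{t+T}\omega_n^t/\delta .$$
This is clear if $\varphi_-(R_\eta^{t+T+1})\le2\omega_n^t/\delta$. Otherwise all resources in the region are below $r$, so $s_m^{t+T}\le\zeta_m$, and the Lipschitz bound applies again. The last term has average at most $K\rho\kappa$, by Lemma 1(b) and Eq. (9).

Removing the input $\mu$ changes each firing probability by at most $h$, and $\zeta_m$ depends on at most $Tb(T)$ updates. Therefore, given the history up to time $t$, the expectation of $\zeta_m$ is at most
$$q_m^T(r)\,\mathbf 1\{\text{some neuron within distance $T$ of $m$ is active at time $t$}\}+hTb(T).$$
Bounding the indicator by one gives the first entry of the minimum in Eq. (7). Bounding it by the number of such active neurons, and using Lemma 1(b), gives the second. ∎

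In the proofs that follow, $B$ is chosen larger than all the levels involved. By Lemma 1(c), it is enough to locate the resource in the glial cells. The same lemma gives $\overline{\mathcal E(\varphi_\pm)}\le KC_1/\delta^2$. For fixed $Y$ as in (iii), it follows that
$$\overline{\langle Y\varphi_\pm\rangle}-\langle Y\rangle\overline{\langle\varphi_\pm\rangle}\to0\qquad\text{as }N\to\infty,\ C_1\to0.\tag{10}$$

*Proof of Theorem 1.* Let $o(1)$ refer to the limit $N,t_*\to\infty$ followed by $C_2\to0$. For fixed $T$ and $\delta$ we have $\kappa=o(1)$, since $b(T)\le(2\Delta+1)^T$.

If $r>r_+(\rho)$, then $\theta(r)>\rho$. For any fixed $\mu$ with $h\le\rho$, choose $T$ so that $\gamma\theta(r)>\rho$. Equations (6) and (10) give
$$(\gamma\theta(r)-\rho)\,\overline{\langle\varphi_+\rangle}\le o(1).$$
Thus the fraction of cells above $r+\delta$ vanishes.

If $0<r<r_-(\rho)$, choose $T$, independently of $\mu$, so that $\theta_T:=\lim_N\langle y^T(r)\rangle<\rho$. Equations (7) and (10) give
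$$(\rho-\theta_T)\,\overline{\langle\varphi_-\rangle}\le hT(2\Delta+1)^T+o(1).$$
Thus the fraction of cells below $r-\delta$ vanishes as $\mu\to0$. This proves the first statement. The second follows because $r_c\le r_-(\rho)\le r_+(\rho)$ and $r_+(\rho)\to r_c$ as $\rho\to0$. ∎

*Proof of Theorem 2.* Let $r>r_c$. Fix a large $H$ and take $T=\lceil H\chi\rceil$. Since $b(T)\le(2T+1)^d$, we have $\kappa\to0$. Eventually the side of the torus exceeds $2T+1$, so that $y_n^T\ge\theta(r)$. Eventually also $\gamma\ge H\rho/2$. Equation (6) then gives
$$\theta(r)\,\overline{\langle\varphi_+\rangle}\le2A/H+o(1).$$
Since $H$ is arbitrary, $\overline{\langle\varphi_+\rangle}\to0$.

Now let $0<r<r'<r_c$. We use Hartarsky's sharpness theorem [20, Theorem 2.1]. Consider a monotone, translation-invariant, finite-range probabilistic cellular automaton on $\mathbb Z^d$ whose only invariant state is silence. If all its firing probabilities are multiplied by some $p<1$, then the activity from the all-active state decays exponentially in time.

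The static network at level $r'$ with $\mu=0$ is such an automaton. Moreover $\sigma(2dr')<1$, since otherwise the all-active state would persist. By concavity, $\sigma$ is strictly increasing wherever it is below one. Hence there is a $p<1$ with $\sigma(jr)\le p\,\sigma(jr')$ for $0\le j\le2d$. It follows that $q^T(r)$ decays exponentially on $\mathbb Z^d$.

For fixed $T$, Eqs. (7) and (10) give
$$\overline{\langle\varphi_-\rangle}\le Kb(T)q^T(r)+Tb(T)/\chi+o(1).$$
The second term tends to zero, and the first is arbitrarily small for large $T$. ∎

## V. Strong dissipation

We now prove Theorem 3. A single spike changes its synapses by an amount of order one, so Lemma 3 no longer applies. We count the resource consumed by individual avalanches instead.

For $\sigma(x)=1-e^{-x}$, the dynamics has an equivalent description. At time $j$, synapse $\eta$ carries a Poisson number of *signals* with mean $R_\eta^js^j_{m(\eta)}$. A neuron fires at time $j+1$ if it receives a signal or is a seed. From any fixed time onward, we may generate the signals of $\eta$ by reading a unit-rate Poisson process $\Pi_\eta$ on successive intervals of these lengths. These processes are independent of each other, of the past and of the seeds.

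Call $\eta$ *$r$-open* if $\Pi_\eta$ has a point in $[0,r]$. The set reachable from a neuron along $r$-open synapses has the law of $\mathcal C(r)$, because a breadth-first search examines each bond in at most one direction. The same holds for $\mathcal C_T(r)$, the part reachable in at most $T$ steps. Only such bounded parts are used below, so we may work on $\mathbb Z^d$.

Throughout this section, $o(\cdot)$ refers to $N,t_*\to\infty$ followed by $C_1\to0$, with everything else fixed. Constants may also depend on $J$ and $C_2$, and $K_T$ may depend on $T$. The *density* of a type of event is its expected number per neuron and time step.

Take $B=r_p+3$. Given integers $T\ge1$, $\tau\ge0$ and a tolerance $\varepsilon\in(0,\frac12)$, "near $n$" means within distance $10(T+\tau)$ of $n$. Call $(n,t)$ *calm* if no neuron near $n$ is active at time $t$, and $|u_x^t-u_n^t|\le\varepsilon$ for all compartments $x$ near $n$. By Lemma 1(b,c), a uniformly chosen $(n,t)$ is calm with probability $1-o(1)$.

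*Step 1: the upper bound.* We show that for every $r_1>r_J$ and all sufficiently small $D_S$,
$$\overline{\langle\mathbf 1\{R>r_1\}\rangle}=o(1).\tag{11}$$
Choose $r_J<r'<r<r+\delta<\min(r_1,r_p)$ with $\delta\le1$. Choose $T$ so that
$$\Gamma_T:=2d\,r'\,\mathbb E|\mathcal C_T(r')|>J,$$
and let $D_S$ be so small that $(1-D_S)^{T+2}r\ge r'$. We apply Eq. (5) with $\varphi=\varphi_+$ and a value of $\tau$ to be chosen.

At a calm point, $|G_n^t-\varphi_+(R_n^t)|\le\varepsilon/\delta$. Indeed, either $R=u$ near $n$, or $R\ge B-2\varepsilon$ near $n$ and both quantities equal one. By Eq. (10), the right side of Eq. (5) is therefore at most
$$Jh\big[\overline{\langle\varphi_+\rangle}+A\varepsilon/\delta+o(1)\big].$$

To bound the left side from below, suppose that $(n,t)$ is calm and $\varphi_+(R_n^t)>2\varepsilon/\delta$. All resources near $n$ then exceed $r$. With conditional probability $h(1-o(1))$, the point $(n,t+1)$ is a seed and there is no other seed near $n$ during $[t+1,t+T+1]$. In that case, count the consumption by spikes within distance $T$ of $n$ during this interval. No spike is counted for two different seeds.

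The first spike of each such neuron finds at least $r'$ in each of its $2d$ outgoing synapses, and it consumes at least $r'$ from each. So all neurons in a copy of $\mathcal C_T(r')$ fire during the interval, and the expected consumption counted is at least $\Gamma_T$.

It remains to bound the weight $G$ attached to this consumption. For $t\le j\le t+T+1$,
$$P^\tau R^{j+1}=P^{\tau+j+1-t}R^t+\sum_{i=t}^jP^{\tau+j-i}f^i .$$
Within distance $T+\tau+1$ of $n$, the first term is at least $u_n^t-\varepsilon$. The only spikes that affect the second term there are those caused by the seed, and they consume at most $K_T$ in total. The largest entry of $P^\tau$ is nonincreasing in $\tau$, and it tends to zero on the infinite lattice. We choose $\tau$ so that it is at most $\varepsilon/K_T$ for large $N$. Then $G\ge\varphi_+(R_n^t)-2\varepsilon/\delta$ wherever consumption is counted.

Since $G\ge0$ everywhere, Eq. (5) yields
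$$\Gamma_T\big[\overline{\langle\varphi_+\rangle}-2\varepsilon/\delta\big]\le J\big[\overline{\langle\varphi_+\rangle}+A\varepsilon/\delta\big]+o(1).$$
As $\Gamma_T>J$ and $\varepsilon$ is arbitrary, Eq. (11) follows.

*Step 2: a budget for each synapse.* Equation (11) does not yet exclude that rare, resource-rich places carry most of the activity. To exclude this, fix $r_2\in(r_J,r_p)$, and let $r_1\in(r_J,r_2)$ and $T$ be arbitrary. Call $(\eta,t)$ *heavy* if
$$\sum_{j\ge0:\ t-T<j\le t}R_\eta^js^j_{m(\eta)}>r_2 .$$
We show that, for small $D_S$, heavy pairs have density $o(C_1)$.

Let $\Phi(v)=(v-r_1)_+$, and put
$$z_x^t=(P\Phi(R^t))_x-\Phi(R_x^{t+1}).$$
By Jensen's inequality, $z^t_\eta\ge0$ at synapses, and $z_n^t\ge-AC_1\mathbf 1\{R_n^{t+1}>r_1\}$ at glial cells. The sum $\sum_xz_x^t$ telescopes in $t$. Hence Eq. (11) gives
$$\overline{\frac1N\sum_\eta z_\eta^t}=o(C_1).\tag{12}$$

The field $\psi=R-\Phi(R)=\min(R,r_1)$ satisfies
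$$\psi_\eta^{t+1}=(P\psi^t)_\eta-c_\eta^t+z_\eta^t\le\psi_\eta^t+D_Sr_1-c_\eta^t+z_\eta^t .$$
Over any interval of at most $T$ steps, therefore,
$$\sum_jc_\eta^j\le r_1(1+TD_S)+\sum_jz_\eta^j .$$
On the other hand, $c_\eta\ge(1-D_S)\min(R_\eta,C_2)\,s_{m(\eta)}$ and $C_2>r_2$. So a heavy pair has $\sum_jc^j_\eta\ge(1-D_S)r_2$ over its interval. For small $D_S$, this forces $\sum_jz_\eta^j\ge(r_2-r_1)/2$, and the claim follows from Eq. (12).

*Step 3: the lower bound.* Take $\tau=0$ and $\varepsilon$ with $r_1+3\varepsilon<r_p$. Trace each spike at a time $t\ge T$ backward along signals, stopping at a seed or after $T$ signals. The spikes at earlier times have vanishing density as $t_*\to\infty$. There are three cases.

In the first case, one of the signals lies on a heavy pair. Each heavy pair accounts for at most $K_T$ such spikes, so they have density $o(C_1)$.

In the second case, we find $T$ signals, none on a heavy pair, starting from a spike $(m,t_0)$. Generate the signals from time $t_0$ using the processes $\Pi_\eta$. The chain uses $T$ distinct Poisson points in $[0,r_2]$, all on synapses whose presynaptic neuron lies in the $r_2$-open cluster of $m$. Let $Q$ be the total number of such points. The expected number of endpoints of these chains from $(m,t_0)$ is at most
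$$\pi_T=\mathbb E\big[\,|\mathcal C(r_2)|\,\mathbf 1\{Q\ge T\}\big].$$
Since $r_2<r_p$, we have $\pi_T\to0$ as $T\to\infty$. By Lemma 1(b), these spikes have density at most $K\pi_TC_1$, where $K$ does not depend on $D_S$, $T$, $r_1$ or $\varepsilon$.

In the third case, we reach a seed $(n,t+1)$ after fewer than $T$ signals. Each seed accounts for at most $K_T$ such spikes, and seeds are independent of the past. Up to a density $o(C_1)$, we may thus assume that $(n,t)$ is calm and that $R_n^t\le r_1$.

For small $C_1$, the resources within distance $T+1$ of $n$ then stay below $R_n^t+2\varepsilon$ during $[t+1,t+T]$. Each synapse there consumes at most $(R_n^t+2\varepsilon)(1+TD_S)$ in this interval. For small $D_S$, both its total consumption and its total $\sum_jR_\eta^js^j_{m(\eta)}$ are at most $R_n^t+3\varepsilon$. The descendants of the seed therefore lie in a copy of $\mathcal C(R_n^t+3\varepsilon)$, and their expected consumption is at most $\Gamma(R_n^t+3\varepsilon)$.

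Every spike consumes at most $2dC_2$, so the three cases together give
$$\bar c\le h\,\overline{\big\langle\Gamma(\min(R,r_1)+3\varepsilon)\big\rangle}+K\pi_TC_1+o(C_1).$$
Conversely, Eq. (5) with $\varphi=-\mathbf 1_{[0,B)}$, together with Eq. (11), gives $\bar c\ge C_1(1-o(1))$. Let $p$ be the expected fraction of cells below $r_J-\delta$, where $0<\delta<r_J$. Dividing by $h$, we find
$$J-K\pi_T-o(1)\le(1-p)\,\Gamma(r_1+3\varepsilon)+p\,\Gamma(r_J-\delta+3\varepsilon).$$
This holds for all sufficiently small $D_S$. After taking $D_S\to0$, let $T\to\infty$, $r_1\downarrow r_J$ and $\varepsilon\to0$. Since $\Gamma(r_J-\delta)<\Gamma(r_J)=J$, we conclude that $p\to0$.

With Eq. (11) and Lemma 1(c), this gives $\mathsf R\to r_J$. Finally, $r_J\to r_p$ as $J\to\infty$. ∎

## VI. Avalanche size distributions

*Proof of Theorem 4(a) and (c).* Conditioning on a seed at $(n,t+1)$ does not change the law of the state at time $t$. Fix a ball around $n$ in the union of the two layers, a finite time interval, and $\delta>0$. By Lemma 1(b) and Theorems 1–3, the following hold with probability tending to one:

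- the ball is silent at time $t$;
- it receives no other seed during the interval;
- its resources at time $t$ are within $\delta$ of the limiting level.

In case (a), $C_1$, $C_2$ and $\mu$ tend to zero. Away from the boundary of the ball, the resources therefore stay within $2\delta$ of $r_c$ throughout the interval. By continuity of $\sigma$, the activity there agrees with that of the critical static network driven by the same variables $U$, except with a probability that vanishes with $\delta$. The event $\{L=\ell\}$ is decided within distance $\ell$ and $\ell$ steps of the seed. This proves (a).

In case (c), $D_S\to0$ and $C_2>r_p$. A synapse holds $r_p+O(\delta)$ until its presynaptic neuron first fires, and $O(\delta)$ for the rest of the interval. Except with a probability that vanishes with $\delta$, only first spikes send signals, and they do so exactly along the $r_p$-open synapses. If the resulting cluster has at most $\ell$ sites, all activity stops within $\ell+1$ steps. Otherwise more than $\ell$ neurons fire in that time. This proves (c). ∎

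*Proof of Theorem 4(b).* Consider first the random network, and put $\beta(r)=k_0\mathbb E\sigma(rw)$. On the limiting tree the inputs to a neuron are independent. Thus $\theta_T=\lim_N\langle y^T(r)\rangle$ satisfies $\theta_0=1$ and $\theta_{T+1}=F(\theta_T)$, where
$$F(x)=\mathbb E\,\sigma\Big(r\sum_{i=1}^{k_0}w_i\xi_i\Big)$$
and the $\xi_i$ are independent Bernoulli variables of mean $x$. The function $F$ is nondecreasing, with $F(x)\le\beta x$ and $F'(0)=\beta$. So $\theta=0$ if $\beta<1$, and $\theta>0$ if $\beta>1$. Hence $\beta(r_c)=1$. The critical avalanche is then a Galton–Watson tree with $\mathrm{Binomial}(k_0,1/k_0)$ offspring. Its total size equals $\ell$ with probability of order $\ell^{-3/2}$ [21].

On the lattice, let $\mathcal A_t$ be the active set $t$ steps after a single spike. Submodularity, as in Lemma 2, makes firing probabilities subadditive in the initial set. Hence $\mathbb E|\mathcal A_t|$ is submultiplicative in $t$, and $q^t\le\mathbb E|\mathcal A_t|$. Suppose that $\mathbb E|\mathcal A_t|<1$ at $r_c$ for some $t$. By continuity the same would hold at some $r>r_c$, giving $\theta(r)=0$, a contradiction. So $\mathbb E|\mathcal A_t|\ge1$ for all $t$. It follows that $\mathbb EL=\infty$ and
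$$\Pr\nolimits_c(L>t)\ge\Pr\nolimits_c(\mathcal A_t\ne\emptyset)\ge(2t+1)^{-d}.$$

Finally, let $\sigma(x)=\min(x,1)$, so that $r_c=1/(2d)$. Each neuron now copies the previous state of a uniformly chosen neighbor. This is the discrete-time voter model, whose ancestral lines are coalescing simple random walks. Set $\nu(t)=t^{1/2}$ for $d=1$, $\nu(t)=t/\log t$ for $d=2$, and $\nu(t)=t$ for $d\ge3$. We claim that, for $t\ge3$,
$$\mathbb E|\mathcal A_t|=1,\qquad\mathbb E|\mathcal A_t|^2\le K\nu(t),\qquad p_t:=\Pr(\mathcal A_t\ne\emptyset)\le K/\nu(t).\tag{13}$$

The first statement follows from translation invariance. Similarly, $\mathbb E|\mathcal A_t|^2$ is the sum over $z$ of the probability that walks from $0$ and $z$ meet within $t$ steps. This sum is the expected range of their difference, which is at most the expected range of a simple random walk in $2t$ steps. The latter is $O(\nu(t))$ [22].

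For the third statement we adapt an argument of Bramson and Griffeath [23] to discrete time. The number $p_t$ is the density at time $t$ of coalescing walks started from every site. Suppose that $p/2<p_t\le p$, and tile $\mathbb Z^d$ by cubes of side $\Lambda=\lceil(K_0/p)^{1/d}\rceil$, where $K_0\ge8$ is a large constant. In each cube, pair off walkers of equal parity. At most two per cube remain unpaired, so the density of pairs is at least $p/8$.

By the local central limit theorem, two independent walks started at such a pair meet on average at least $\Lambda^{2-d}/K$ times in $\Lambda^2$ steps. Given that they meet, the expected number of meetings is at most $K\Lambda^2/\nu(\Lambda^2)$. Each pair therefore coalesces within $\Lambda^2$ steps with probability at least $\nu(\Lambda^2)/(K\Lambda^d)$. Repeating this, the density falls to $p/2$ within $K\Lambda^{d+2}/\nu(\Lambda^2)$ steps. This time is of order $p^{-2}$, $p^{-1}\log(2/p)$ and $p^{-1}$ in the three cases. Summing over dyadic values of $p$ proves Eq. (13).

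Markov's inequality for $\sum_{j<t}|\mathcal A_j|$ now gives
$$\Pr\nolimits_c(L>t\nu(t))\le p_t+1/\nu(t)\le K/\nu(t).$$
For the lower bound, let $X=\sum_{t<j\le2t}|\mathcal A_j|$. By Eq. (13),
$$\mathbb EX=t,\qquad \mathbb EX^2\le Kt^2\nu(t),\qquad \Pr(X>0)\le K/\nu(t).$$
For a small constant $\varepsilon>0$, the event $\{X<\varepsilon t\nu(t)\}$ thus contributes at most $t/2$ to $\mathbb EX$. By Cauchy–Schwarz,
$$\Pr\nolimits_c(L\ge\varepsilon t\nu(t))\ge\frac{(t/2)^2}{\mathbb EX^2}\ge\frac1{K\nu(t)}.$$
Choosing $t$ with $t\nu(t)\asymp\ell$ gives Eq. (4). ∎

## VII. Discussion

We have shown that, in the limits stated in Section III, local consumption and diffusion of a resource bring an excitable network to its exact critical point, and that the avalanches acquire the critical distribution. Transport enters through Lemma 1(c), which bounds the roughness of the resource by the supply rate, uniformly in the size of the network. The conclusions fail in this generality without it. If $D_G=0$, a cell with $a_n=0$ and its synapses remain empty whenever they start empty.

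Theorem 3 shows that dissipation of order one does not by itself prevent convergence to a critical point. It does not contradict Ref. [9], where the background field does not relax between avalanches. Here the depleted region left by one avalanche is smoothed out long before the next one arrives.

The results have limitations. They are asymptotic, and only Theorem 2 gives explicit relations among the small parameters. Theorem 4 gives convergence at each fixed size. The critical law therefore holds over a diverging range of sizes, but we do not locate the cutoff. Our avalanches are cascades of spikes. Ref. [4] measures excursions of the total activity above a threshold, a different statistic [24] about which we make no claim.

Two extensions seem most interesting. The first is strong dissipation at fixed $D_S$, where avalanches interact with their own depletion and are no longer percolation clusters. The second is long-range neural wiring over a three-dimensional glial network. Assumption (ii) fails there, and we do not know whether the resource still becomes uniform.

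## References

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] W. L. Shew and D. Plenz, Neuroscientist **19**, 88 (2013).

[3] Y. S. Virkar, W. L. Shew, J. G. Restrepo, and E. Ott, Phys. Rev. E **94**, 042310 (2016).

[4] Y. S. Virkar, J. G. Restrepo, W. L. Shew, and E. Ott, Phys. Rev. E **101**, 022303 (2020); arXiv:1802.02261.

[5] A. Vespignani and S. Zapperi, Phys. Rev. E **57**, 6345 (1998).

[6] R. Dickman, M. A. Muñoz, A. Vespignani, and S. Zapperi, Braz. J. Phys. **30**, 27 (2000).

[7] J. Zierenberg, J. Wilting, and V. Priesemann, Phys. Rev. X **8**, 031018 (2018).

[8] B. Drossel and F. Schwabl, Phys. Rev. Lett. **69**, 1629 (1992).

[9] J. A. Bonachela and M. A. Muñoz, J. Stat. Mech. P09009 (2009).

[10] K. Klocke, T. M. Wintermantel, G. Lochead, S. Whitlock, and M. Buchhold, Phys. Rev. Lett. **126**, 123401 (2021).

[11] N. Palmer, H. L. Cihak, D. Avitabile, and Z. P. Kilpatrick, arXiv:2604.10036 (2026).

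[12] B. Ráth and B. Tóth, Electron. J. Probab. **14**, 1290 (2009).

[13] R. Cerf and N. Forien, ALEA Lat. Am. J. Probab. Math. Stat. **19**, 367 (2022).

[14] C. Hoffman, T. Johnson, M. Junge, and J. Meisel, arXiv:2605.00207 (2026).

[15] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).

[16] E. Mossel and S. Roch, SIAM J. Comput. **39**, 2176 (2010); arXiv:math/0612046.

[17] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999), Chaps. 5, 6, 10 and 11.

[18] D. Dhar and R. Ramaswamy, Phys. Rev. Lett. **63**, 1659 (1989).

[19] R. Fitzner and R. van der Hofstad, Electron. J. Probab. **22**, no. 43 (2017).

[20] I. Hartarsky, J. Stat. Phys. **187**, 21 (2022); arXiv:2112.01778.

[21] R. Otter, Ann. Math. Statist. **20**, 206 (1949).

[22] A. Dvoretzky and P. Erdős, in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), p. 353.

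[23] M. Bramson and D. Griffeath, Z. Wahrsch. Verw. Gebiete **53**, 183 (1980).

[24] P. Villegas, S. di Santo, R. Burioni, and M. A. Muñoz, Phys. Rev. E **100**, 012133 (2019).
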